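\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\bbox}{\hfill $\Box$\medskip}
\newcommand{\pf}{\noindent{\em Proof:} }
\newcommand{\qmq}[1]{\quad\mbox{#1}\quad}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Cn}{\mathcal{C}_n}
\newcommand{\Ls}{\mathcal{L}^*}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{{\bf\Large Root-$n$ confidence bands for the true blood alcohol curve in a diffusion model for transdermal monitoring}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\footnotetext{Key words and phrases: blood alcohol, diffusion model, severely ill-posed deconvolution, honest confidence bands, Michaelis--Menten kinetics, shape constraints}

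\begin{abstract}
Recovering blood alcohol from $n$ noisy skin readings is a severely ill-posed problem, and the available confidence bands of width $n^{-1/2}$ cover only a discretized, regularized surrogate of the curve. We determine exactly the times at which the true curve can be covered at this rate, assuming nothing about the drinking pattern except that intake is non-negative. For Michaelis--Menten elimination with at most one absorption compartment, they are the times outside the support of the intake. One band, with no basis or penalty and with finite sample coverage, attains the rate at all such times. It also gives root-$n$ intervals for the area under the curve and for a peak that occurs after drinking. While the subject sips, the optimal width is logarithmic in $n$, and we find its constant. We determine the whole passage between the two rates up to logarithmic factors: at time $x/(q_1\log n)$ after the last sip, where $q_1$ is the skin's diffusivity, the optimal width is $n^{-\gamma(x)/2+o(1)}$ for an explicit function $\gamma$.
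\end{abstract}

\section{Introduction and background}

We wish to make confidence statements about a subject's blood or breath alcohol concentration (BrAC) from readings of transdermal alcohol concentration (TAC) taken by a wearable sensor. \citet{Allayioti20} model the passage of alcohol through the skin by a diffusion equation, and construct uniform bands whose width decays as the inverse square root of the sample size. To do so they fix a discretization of the equation, a finite basis and a penalty. The object covered is the large sample limit of the resulting estimator, which, as they point out, may differ from the BrAC curve. There is reason to think that this cannot be repaired. The skin damps frequency $\omega$ by roughly $\exp(-c\sqrt{|\omega|})$, and for such kernels the minimax rates over classes of finite smoothness are logarithmic \citep{Fan91}.

Two features of their study suggest otherwise. Their simulated BrAC is computed from a drinking diary by Michaelis--Menten kinetics, following \citet{Dai16}, so it is the response of a differential equation to a non-negative input. And in their laboratory session the subject drinks for 15 minutes out of 6.3 hours. Their bands use neither fact. We therefore ask: {\em if the drinking history is completely unknown, at which times can the true BrAC be covered by an interval of length $n^{-1/2}$?} Coverage is required under every drinking history, so the analyst is never told that the subject has stopped.

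Earlier work on TAC includes the population model of \citet{Sirlanci18} and the use of diaries for calibration in \citet{Dai16}. In direct regression, monotonicity or convexity permits honest bands that adapt to the curve \citep{Hengartner95,Dumbgen03}, and \citet{Cai13} obtain intervals that are optimal at each individual curve, with length $n^{-1/2}$ on flat or linear pieces. We adopt their curve by curve viewpoint. For deconvolution, \citet{Schmidt13} test shape constraints with compactly supported test functions, for kernels whose Fourier transform decays polynomially. The bands of \citet{Lounici11} and \citet{Kato18} allow exponential decay, but rest on smoothness assumptions. Positivity is known to stabilize the recovery of finitely many spikes from linear measurements \citep{Denoyelle17,Schiebinger18}. The closest work in method is the strict bounds approach of \citet{Stark92} and \citet{Kuusela17}, in which one reports the envelope of all constrained curves that fit the data. Our band is of this type. Coverage is immediate for such a band, and our contribution is to find its width and to show that no other procedure does better. We know of no earlier result giving honest root-$n$ pointwise intervals for a severely ill-posed deconvolution whose input is an arbitrary non-negative measure, or describing the optimal width near the edge of the input's support.

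In this paper we answer the question for every drinking history (Theorem \ref{thm:main}). The parametric rate is available throughout each pause in drinking, however irregular the drinking is elsewhere. It is available at no other time, apart from isolated gulps in models with two or more absorption compartments. For a subject who sips at a continuous positive rate $v$ until time $t_0$ and then pauses, Theorems \ref{thm:main}--\ref{thm:sip} give the following optimal widths.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|}
\hline
Time $t$ & Width\\ \hline
While sipping & $\beta_r\kappa\, v(t)\,\bigl(4\pi/(q_1\log^2 n)\bigr)^r(1+o(1))$\\
$t_0+x/(q_1\log n)$, $x>0$ & $n^{-\gamma(x)/2+o(1)}$\\
Fixed, in the pause & of order $n^{-1/2}$\\ \hline
\end{tabular}
\end{center}
Here $r-1$ is the number of absorption compartments, $\kappa$ is the product of their rates, $\beta_r$ is an explicit constant with $\beta_1=1$ and $\beta_2=1/8$, and
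\begin{equation}\label{eq:gamma}
\gamma(x)=\inf_{z>0}\Bigl\{xz+\frac2\pi\int_0^1\arctan(y^2/z)\,dy\Bigr\}
\end{equation}
is a concave function that increases from $0$ to $1$.

The paper is arranged as follows. Sections \ref{sec:diff} and \ref{sec:drink} specify the model and the band. Section \ref{sec:det} contains deterministic stability bounds, and curves that show their sharpness. In Section \ref{sec:inf} we derive the main statistical results and apply them to the peak and the area. Section \ref{sec:ls} treats least squares and estimated model parameters.

\subsection{Diffusion model}\label{sec:diff}

As in \citet{Allayioti20}, the concentration $x(t,\zeta)$ at depth $\zeta\in[0,1]$ starts from zero and satisfies
\[
\frac{\partial x}{\partial t}=q_1\frac{\partial^2x}{\partial\zeta^2},\qquad
q_1\frac{\partial x}{\partial\zeta}(t,1)=q_2\mu(t),\qquad
q_1\frac{\partial x}{\partial\zeta}(t,0)=x(t,0),
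\]
where $\mu$ is the BrAC curve and $q_1,q_2>0$. We do not discretize. Taking Laplace transforms shows that the TAC $x(t,0)$ equals $(k*\mu)(t)$, where $k$ and $\mu$ vanish at negative times and
\begin{equation}\label{eq:D}
\int_0^\infty e^{-st}k(t)\,dt=\frac{q_2}{D(s)},\qquad
D(s)=\cosh\sqrt{s/q_1}+\sqrt{q_1s}\,\sinh\sqrt{s/q_1}.
\end{equation}
We observe
\[
y_j=(k*\mu)(s_j)+e_j,\qquad s_j=jS/n,\quad j=1,\ldots,n,
\]
where the errors are independent with mean zero and variances at most a known $\sigma^2$. In all lower bounds they are $\mathcal N(0,\sigma^2)$.

\subsection{Drinking model and confidence band}\label{sec:drink}

The {\em intake} is a finite non-negative measure $\nu$ on $[0,S]$. Atoms represent gulps and a density represents sipping. Alcohol passes through $r-1\ge0$ absorption compartments with rates $\kappa_1,\ldots,\kappa_{r-1}>0$ and is eliminated from the blood at rate $\Phi(\mu)$. With $\partial=d/dt$,
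\begin{equation}\label{eq:pk}
(\partial+\kappa_{r-1})\cdots(\partial+\kappa_1)\bigl(\mu'+\Phi(\mu)\bigr)=\kappa\nu,\qquad \kappa=\kappa_1\cdots\kappa_{r-1},
\end{equation}
where an empty product is $1$, and $\mu$ is right continuous and zero at negative times. We assume that $\Phi$ is smooth on $\mathbb R$, with $\Phi(0)=0$ and $\Phi'$ bounded. Solutions are non-negative by \eqref{eq:mass} below, so the Michaelis--Menten rate $\Phi(\mu)=V\mu/(K+\mu)$, suitably extended to $\mu<0$, is allowed. Let $\A$ be the set of {\em admissible} curves, those obtained from some intake. Until Section \ref{sec:ls} the parameters of \eqref{eq:D} and \eqref{eq:pk} are known. The true curve and intake are $\mu_0$ and $\nu_0$.

Fix $\alpha\in(0,1/2)$ and set
\[
Z_n(\mu)=\max_{j\le n}\Bigl|\frac1n\sum_{i\le j}\bigl(y_i-(k*\mu)(s_i)\bigr)\Bigr|,\qquad
\Cn=\Bigl\{\mu\in\A: Z_n(\mu)<\inf_{\A}Z_n+\frac{\sigma}{\sqrt{\alpha n}}\Bigr\}.
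\]
The set $\Cn$ is never empty, and by Kolmogorov's maximal inequality it contains $\mu_0$ with probability at least $1-\alpha$, for every $n$ and every $\mu_0\in\A$. Its envelope is therefore a simultaneous confidence band, with width
\[
W_n(t)=\sup_{\mu\in\Cn}\mu(t)-\inf_{\mu\in\Cn}\mu(t).
\]
We call $t\in(0,S)$ {\em regular} if $t\notin\supp\nu_0$, or if $r\ge3$ and $t$ is an isolated point of $\supp\nu_0$.

\section{Deconvolution with non-negative intake: Stability and extremal curves}\label{sec:det}

\subsection{Set up and preliminary results}

Fix $T\in(0,S)$ and $M>0$. For $\mu\in\A$ with intake $\nu$ write $\Delta=\mu-\mu_0$, and for small $\eps>0$ let
\[
\N_\eps=\Bigl\{\mu\in\A:\ \nu[0,T]\le M,\ \ \sup_{t\le T}\Bigl|\int_0^t (k*\Delta)(s)\,ds\Bigr|\le M\eps\Bigr\}.
\]
We shall bound $\Delta(t)$ over $\N_\eps$. Throughout,
\[
a=(2q_1)^{-1/2},\qquad L=\log(1/\eps),\qquad \Omega=2q_1L^2,\qmq{so that} a\sqrt\Omega=L.
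\]
Positive constants $c,C$ may depend on the model, $\mu_0$, $T$, $M$ and fixed auxiliary choices, but not on $\eps$ or $\mu$. We write $\asymp$ for two-sided bounds with such constants, $\|\cdot\|$ for the supremum norm on $[0,S]$, and $\widehat g(\omega)=\int e^{-i\omega t}g(t)\,dt$.

Although \eqref{eq:pk} is nonlinear, the difference of two solutions obeys a linear system. Let $u_0=\mu$, $u_1=\mu'+\Phi(\mu)$ and $u_{i+1}=u_i'+\kappa_iu_i$ for $1\le i<r$, and let $\Delta_i$ be the difference between the $u_i$ for $\mu$ and for $\mu_0$. Then
\begin{equation}\label{eq:sys}
\Delta_i'+c_i\Delta_i=\Delta_{i+1}\quad(0\le i<r),\qquad \Delta_0=\Delta,\qquad \Delta_r=\kappa(\nu-\nu_0),
\end{equation}
with $c_0=\int_0^1\Phi'(\mu_0+z\Delta)\,dz$ and $c_i=\kappa_i$ for $i\ge1$. These coefficients are bounded uniformly in $\mu$. The function $\Delta_{r-1}$ is of bounded variation and is taken right continuous, and $\Delta_i$ is continuous for $i\le r-2$. Define
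\[
G_{r-1}(t,u)=e^{-\int_u^tc_{r-1}},\qquad G_i(t,u)=\int_u^te^{-\int_s^tc_i}\,G_{i+1}(s,u)\,ds.
\]
By induction $G_i(t,u)$ is $(t-u)^{r-1-i}$ times a factor between $c$ and $C$. Variation of constants gives
\begin{equation}\label{eq:var}
\Delta_i(t)=\kappa\int_b^tG_i(t,u)\,d(\nu-\nu_0)(u)+O\bigl(\max_{j<r}|\Delta_j(b)|\bigr),
\end{equation}
where $\int_b^t$ means $\int_{(b,t]}$ if $t\ge b$ and $-\int_{(t,b]}$ if $t<b$. For $b<0$ the error term is zero. In particular, comparing $\mu$ with the zero curve,
\begin{equation}\label{eq:mass}
\mu(t)\asymp\int_{[0,t]}(t-u)^{r-1}d\nu(u).
\end{equation}
Hence the curves in $\N_\eps$ are uniformly bounded on $[0,T]$.

Expanding \eqref{eq:pk} gives $\kappa\nu=\mu^{(r)}+F(\mu,\ldots,\mu^{(r-1)})$ with $F$ smooth. So on any interval where $\max_{j<r}|\Delta^{(j)}|\le1$,
\begin{equation}\label{eq:pert}
\kappa\nu=\kappa\nu_0+\Delta^{(r)}+E(t)\,dt,\qquad |E(t)|\le C_0\max_{j<r}|\Delta^{(j)}(t)|.
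\end{equation}
Conversely, if $\Delta$ is supported in $(0,S)$ and $\Delta^{(r-1)}$ has bounded variation, then $\mu_0+\Delta$ is admissible as soon as the measure $\nu$ so defined is non-negative.

\begin{lemma}\label{lem:k}
The function $D$ is entire with non-negative Taylor coefficients, and
\begin{equation}\label{eq:Dsize}
|D(i\omega)|\asymp(1+|\omega|)^{1/2}e^{a\sqrt{|\omega|}},\qquad\omega\in\mathbb R.
\end{equation}
The kernel $k$ is non-negative and smooth on $\mathbb R$ with bounded derivatives, and $\int_0^\delta k>0$ for all $\delta>0$.
\end{lemma}

\pf The first claim is clear from \eqref{eq:D}. If $X$ solves $q_1X''=sX$ with $q_1X'(0)=X(0)=1$, then $q_1X'(1)=D(s)$. Thus $D(s)=0$ implies $s\int_0^1|X|^2=-1-q_1\int_0^1|X'|^2$, and all zeros of $D$ are negative. Now \eqref{eq:Dsize} follows from \eqref{eq:D} and $\mathrm{Re}\sqrt{i\omega/q_1}=a\sqrt{|\omega|}$, and the smoothness of $k$ by Fourier inversion. As $D$ has order $1/2$ and $D(0)=1$, Hadamard's theorem gives $D(s)=\prod_j(1+s/\lambda_j)$ with $\lambda_j>0$ and $\sum1/\lambda_j<\infty$. So $k/q_2$ is the density of a convergent sum of independent exponential variables, and such a sum is less than $\delta$ with positive probability. \bbox

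A {\em cutoff} is a smooth, compactly supported $\chi:\mathbb R\to[0,1]$ with $|\widehat\chi(\omega)|\le Ce^{-|\omega|^{2/3}}$. There is a cutoff equal to $1$ on any given compact interval and supported in any given neighborhood of it: convolve an indicator with a narrow bump of Gevrey order $4/3$. Since the square root is subadditive, each cutoff satisfies
\begin{equation}\label{eq:sub}
\int e^{-a\sqrt{|\omega|}}\,|\widehat\chi(\omega-\xi)|\,d\omega\le Ce^{-a\sqrt{|\xi|}}.
\end{equation}

The next lemma shows that local averages of BrAC are stable functionals of TAC. It depends on the fact that the inverse of the convolution is a local operator on Gevrey functions, which is the basis of the flatness method in control theory \citep{Laroche00}; see also \citet{Davron25}. The argument has no counterpart for a Gaussian kernel.

\begin{lemma}\label{lem:loc}
If $\chi$ is a cutoff supported in $(-\infty,T)$, then
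\[
|\widehat{\chi\Delta}(\omega)|\le C\eps(1+|\omega|)^{3/2}e^{a\sqrt{|\omega|}}\qquad\mbox{for all }\mu\in\N_\eps,\ \omega\in\mathbb R.
\]
\end{lemma}

\pf Write $D(s)=\sum d_js^j$, and let $\varphi(t)=\chi(t)e^{-i\omega t}$ and $\psi=q_2^{-1}\sum(-1)^jd_j\varphi^{(j)}$. Since $\sum d_j|\xi|^j=D(|\xi|)\le Ce^{C\sqrt{|\xi|}}$, Fourier inversion shows that this series converges uniformly, as do its derivatives. Hence $\psi$ is smooth and supported in $\supp\chi$, with $\widehat\psi(\xi)=D(-i\xi)\widehat\varphi(\xi)/q_2$. Comparing Fourier transforms, $\int k(t-u)\psi(t)\,dt=\varphi(u)$. By Fubini's theorem and integration by parts,
\[
\widehat{\chi\Delta}(\omega)=\int_0^T\psi\,(k*\Delta)=-\int_0^T\psi'(t)\int_0^t(k*\Delta)(s)\,ds\,dt.
\]
Finally, by \eqref{eq:Dsize},
\[
\sup|\psi'|\le C\int(1+|\xi|)^{3/2}e^{a\sqrt{|\xi|}}|\widehat\chi(\xi+\omega)|\,d\xi\le C(1+|\omega|)^{3/2}e^{a\sqrt{|\omega|}}.
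\]
\bbox

\subsection{The times at which stability is Lipschitz}

\begin{theorem}\label{thm:lip}
(a) Let $A\ge0$, and suppose that $\nu_0\le A\,dt$ on a neighborhood of a compact interval $J\subset(0,T)$. For each $\eta>0$ there is a $C$ such that
\[
\max_{i<r}\,\sup_J|\Delta_i|\le\eta A+C\eps\qquad\mbox{for all }\mu\in\N_\eps.
\]
(b) If $t_0\in(0,T)$ is regular, then $|\Delta(t_0)|\le C\eps$ for all $\mu\in\N_\eps$.
\end{theorem}

\pf Let $E_i(t)=\exp\int_0^tc_i$. We first show that for each compact interval $I\subset(0,T)$ of positive length and each $i<r$,
\begin{equation}\label{eq:star}
\inf_I\Delta_i\le C_I\eps\qmq{and}\sup_I\Delta_i\ge-C_I\eps.
\end{equation}
For $i=0$, apply Lemma \ref{lem:loc} with $\omega=0$ and a non-zero cutoff supported in $I$. Suppose that \eqref{eq:star} holds for some $i\le r-2$ and all $I$. As $\Delta_i$ is continuous, there are points $t_1$ and $t_2$ in the first and last thirds of $I$ at which $\Delta_i=O(\eps)$. By \eqref{eq:sys}, $\int_{t_1}^{t_2}E_i\Delta_{i+1}=[E_i\Delta_i]_{t_1}^{t_2}=O(\eps)$, which gives \eqref{eq:star} for $i+1$.

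For (a) we may assume that $J$ has positive length. Near $J$ we have $\nu-\nu_0\ge-A\,dt$, so $E_{r-1}(t)\Delta_{r-1}(t)+CAt$ is non-decreasing there. Cover a neighborhood of $J$ by finitely many adjacent intervals of small length $\delta$, and apply \eqref{eq:star} to each. For every $t\in J$ we obtain points $t_-\le t\le t_+$ within $2\delta$ of $t$ such that $\Delta_{r-1}(t_-)\ge-C_\delta\eps$ and $\Delta_{r-1}(t_+)\le C_\delta\eps$. By monotonicity, after enlarging $C_\delta$,
\[
\sup_J|\Delta_{r-1}|\le CA\delta+C_\delta\eps,
\]
with $C$ independent of $\delta$. For $i\le r-2$, integrating \eqref{eq:sys} from a point of $J$ at which $\Delta_i=O(\eps)$ gives $\sup_J|\Delta_i|\le C(\eps+\sup_J|\Delta_{i+1}|)$. Taking $\delta$ small proves (a).

If $t_0\notin\supp\nu_0$, then (b) is the case $A=0$ of (a). Otherwise $r\ge3$, and we may choose $t_-<t_0<t_+$ in $(0,T)$ so that $t_0$ is the only point of $\supp\nu_0$ in $[t_-,t_+]$. By (a), $\Delta_j(t_\pm)=O(\eps)$ for all $j<r$. Apply \eqref{eq:var} at $t=t_0$ with $i=r-3$, noting that $G_{r-3}(t_0,u)\asymp(t_0-u)^2$, so that $\nu_0$ contributes nothing. The choice $b=t_+$ gives $\Delta_{r-3}(t_0)\le C\eps$, and the choice $b=t_-$ then gives
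\[
\int_{(t_-,t_0]}(t_0-u)^2d\nu(u)\le C\eps.
\]
Since $r-1\ge2$, the claim follows from \eqref{eq:var} with $i=0$ and $b=t_-$. \bbox

At every other time Lipschitz stability fails, even when TAC is measured in the supremum norm.

\begin{theorem}\label{thm:nolip}
Suppose that $t_0\in(0,S)$ is not regular. For every $A>0$ there are curves $\mu_\theta\in\A$, defined for small $\theta>0$, such that $(\mu_\theta-\mu_0)/\theta$ converges uniformly as $\theta\to0$ to a function $g$ with $|g(t_0)|>A\|k*g\|$.
\end{theorem}

\pf In this proof take $c_0=\Phi'(\mu_0)$, write $G$ for the corresponding $G_0$, and let
\[
\Ls=(c_0-\partial)(c_1-\partial)\cdots(c_{r-1}-\partial)
\]
be the adjoint of the operator in \eqref{eq:sys}. Its kernel has dimension $r$ and contains $G(t_0,\cdot)$. For bounded $\varphi$, the function $H(u)=\int_u^SG(t,u)\varphi(t)\,dt$ solves $\Ls H=\varphi$.

Let $I=[t_0-h,t_0+h]$ with $h$ small; the constants below do not depend on $h$. If $H$ has $r$ distinct zeros in $I$, Rolle's theorem shows that $(c_{r-j}-\partial)\cdots(c_{r-1}-\partial)H$ has at least $r-j$ zeros there for $j<r$. Integrating $r$ times from such zeros,
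\begin{equation}\label{eq:rolle}
\sup_I|H|\le Ch^r\|\Ls H\|.
\end{equation}

We choose a point $u_*$, and probability measures $\pi_1,\ldots,\pi_r$ carried by disjoint closed subintervals of $I$, as follows.
\begin{itemize}
\item If $\supp\nu_0$ accumulates at $t_0$ from the left, let $u_*=t_0+h$, and let the $\pi_i$ be normalized restrictions of $\nu_0$ to $r$ disjoint closed intervals of positive mass in $(t_0-h,t_0)$.
\item If it accumulates only from the right, make the mirror image choice, with $u_*=t_0-h$.
\item Otherwise $r\le2$ and $t_0$ is an atom of $\nu_0$. Let $u_*=t_0+h$, $\pi_1=\delta_{t_0}$ and, if $r=2$, $\pi_2=\delta_{t_0-h}$.
\end{itemize}
A continuous function with mean zero under every $\pi_i$ has $r$ distinct zeros in $I$. By \eqref{eq:rolle}, the $\pi_i$ therefore form a basis of the dual of $\ker\Ls$. Hence there are $a_i$ such that $\tau=\delta_{u_*}+\sum a_i\pi_i$ annihilates $\ker\Ls$. In the third case with $r=2$, testing against $G(t_0,\cdot)$, which changes sign at $t_0$, shows that $a_2>0$. So in all cases $\nu_0+\theta\tau\ge0$ for small $\theta>0$.

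Let $\mu_\theta$ be the curve with this intake. By \eqref{eq:var}, $\|\mu_\theta-\mu_0\|=O(\theta)$, so the coefficient $c_0$ of the pair $\mu_\theta,\mu_0$ converges uniformly to $\Phi'(\mu_0)$. Using \eqref{eq:var} again, $(\mu_\theta-\mu_0)/\theta$ converges uniformly to
\[
g(t)=\kappa\int_{[0,t]}G(t,u)\,d\tau(u).
\]
The interval $[0,t_0]$ either contains $u_*$ and carries none of the $\pi_i$, or carries all of them and omits $u_*$. Since $\tau$ annihilates $G(t_0,\cdot)$, in both cases $|g(t_0)|=\kappa|G(t_0,u_*)|\ge ch^{r-1}$.

On the other hand, $(k*g)(s)=\kappa\int H_s\,d\tau$, where $H_s(u)=\int_u^SG(t,u)k(s-t)\,dt$ has $\|\Ls H_s\|\le\sup k$. Subtract from $H_s$ the element of $\ker\Ls$ with the same $\pi_i$-means. The integral is unchanged, and is now the value at $u_*$ of a function with $r$ zeros in $I$. By \eqref{eq:rolle}, $\|k*g\|\le Ch^r$. It remains to take $h$ small. \bbox

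\subsection{Stability just after the last sip}

The behavior at the start of a pause is governed by the function
\begin{equation}\label{eq:p}
p(t)=\frac2\pi\int_0^1(1-\sqrt u)\cos(ut)\,du=\frac1{\pi t^{3/2}}\int_0^t\frac{\sin y}{\sqrt y}\,dy,\qquad t>0.
\end{equation}
The last integral is bounded, and it is positive because $y^{-1/2}$ decreases. So $p$ is positive, bounded and integrable. By cosine inversion, $\int_0^\infty p(t)\cos(ut)\,dt=(1-\sqrt{|u|})_+$. In particular $p$ is a probability density on $(0,\infty)$. With $p_\Omega(t)=\Omega p(\Omega t)$, define measures on $[0,\infty)$ by
\[
Q=\sum_{j\ge0}\frac{L^j}{j!}\,p_\Omega^{*j}\qmq{and}Q^-=\sum_{j\ge0}\frac{(-L)^j}{j!}\,p_\Omega^{*j}.
\]
Then $Q$ is non-negative with total mass $1/\eps$, $Q*Q^-=\delta_0$, and
\begin{equation}\label{eq:Qhat}
|\widehat Q(\omega)|=\exp\bigl\{L(1-\sqrt{|\omega|/\Omega})_+\bigr\}=\max\bigl(1,\eps^{-1}e^{-a\sqrt{|\omega|}}\bigr).
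\end{equation}
Thus $Q$ is the causal spectral factor, in the sense of Wiener and Hopf, of the signal to noise ratio truncated below at $1$. Its positivity will give the upper bound, and the causality of its inverse the lower bound. The function $h\mapsto Q[0,h]$ equals $1$ at $0$, and its derivative is at most $L(p_\Omega*Q)(h)\le CL^3Q[0,h]$. Hence
\begin{equation}\label{eq:shift}
Q[0,h+\ell]\le C\,Q[0,h]\qmq{for all $h\ge0$, where}\ell=L^{-3}.
\end{equation}

We call $t_0$ a {\em last sip} if, for some $\delta,v_0>0$, we have $\nu_0\ge v_0\,dt$ on $(t_0-\delta,t_0)$ and $\nu_0(t_0,t_0+\delta)=0$. Drinking may resume later.

\begin{theorem}\label{thm:edge}
Let $t_0\in(0,T)$ be a last sip. There is an $h_0>0$, not depending on $M$, such that the following hold for all small $\eps$, uniformly in $h\in[0,h_0]$.

(a) Every $\mu\in\N_\eps$ satisfies $|\Delta(t_0+h)|\le CL^6/Q[0,h]$.

(b) Some $\mu\in\A$ satisfies $\|k*\Delta\|\le C\eps/L$ and $|\Delta(t_0+h)|=L^{-6r-16}/Q[0,h]$.
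\end{theorem}

\pf Shrink $\delta$ so that $[t_0-\delta,t_0+\delta]\subset(0,T)$, and take $h_0\le\delta/3$ with $2h_0\max(1,C_0)\le1$, where $C_0$ is the constant in \eqref{eq:pert}.

(a) For $h\le\ell$ the claim follows from \eqref{eq:shift} and the boundedness of $\Delta$, so let $h>\ell$. Put $b=t_0+2h_0$. By Theorem \ref{thm:lip}(a), $\Delta_j(b)=O(\eps)$ for all $j<r$. So by \eqref{eq:var}, for $t\in[t_0,b]$,
\begin{equation}\label{eq:R}
(-1)^r\Delta(t)=R(t)+O(\eps),\qmq{where}R(t)\asymp\int_{(t,b]}(u-t)^{r-1}d\nu(u).
\end{equation}
In particular $R\ge0$, and $R(t)\ge cR(t_0+h)$ for $t\in[t_0,t_0+h]$.

Let $\chi$ be a cutoff equal to $1$ on $[t_0,t_0+h_0]$ and supported in $(0,b)$. Then
\[
|\widehat{\chi\Delta}(\omega)|\,|\widehat Q(\omega)|\le CL^3\qquad\mbox{for all }\omega.
\]
Indeed, for $|\omega|\le\Omega$ this follows from Lemma \ref{lem:loc} and \eqref{eq:Qhat}, and for $|\omega|>\Omega$ from the boundedness of $\Delta$. Let $\rho$ be a smooth probability density supported in $[0,1]$, let $\rho_\ell(t)=\rho(t/\ell)/\ell$, and put $g=Q*\rho_\ell$. By Parseval's identity,
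\[
\Bigl|\int\chi(t)\Delta(t)g(t-t_0)\,dt\Bigr|\le CL^3\int|\widehat\rho(\ell\omega)|\,d\omega\le CL^6.
\]
The function $g$ is non-negative, vanishes at negative times and has integral $1/\eps$. So the error term in \eqref{eq:R} contributes $O(1)$ to this integral, and
\[
cR(t_0+h)\int_0^hg\le\int_{t_0}^b\chi(t)R(t)g(t-t_0)\,dt\le CL^6.
\]
Now $\int_0^hg\ge Q[0,h-\ell]\ge cQ[0,h]$ by \eqref{eq:shift}. As $\eps\le1/Q[0,h]$, (a) follows from \eqref{eq:R}.

(b) We add a small amount of drinking after $t_0$, and conceal it by modulating the drinking before $t_0$. Let $\phi(s)=s_+^{r+3}$. Take a smooth $\vartheta$ equal to $1$ on $(-\infty,h+\ell]$ and to $0$ on $[h+2\ell,\infty)$, with $|\vartheta^{(j)}|\le C\ell^{-j}$ for $j\le r+2$. Set
\[
U=\vartheta\cdot(Q*\phi),\qquad Y=Q^-*U,\qquad B=\ell^{-r-2}Q[0,h].
\]
The function $U$ is of class $C^{r+2}$ and is supported in $[0,h+2\ell]$. By \eqref{eq:shift} its derivatives up to order $r+2$ are $O(B)$. Hence, by \eqref{eq:Qhat},
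\begin{equation}\label{eq:Yhat}
|\widehat Y(\omega)|\le CB(1+|\omega|)^{-r-2}\min\bigl(1,\eps e^{a\sqrt{|\omega|}}\bigr).
\end{equation}
It follows that $Y$ is of class $C^r$, with $\sup|Y^{(j)}|\le CB$ for $j\le r$. Moreover $Y=\phi$ on $(-\infty,h+\ell]$, since $U=Q*\phi$ there and $Q^-$ is carried by $[0,\infty)$.

Let $\chi$ now be a cutoff equal to $1$ on $[0,2\delta/3]$ and supported in $(-\delta,\delta)$. Assume that $\ell\le h_0$, put $t_1=t_0+h+\ell$, and define
\[
\Delta(t)=\frac{(-1)^r}{LB}\,(\chi Y)(t_1-t).
\]
This function vanishes outside $(t_0-\delta,t_1]$, and it and its first $r$ derivatives are $O(1/L)$. On $(t_0-\delta,t_0)$, \eqref{eq:pert} gives $\nu\ge(v_0-C/L)\,dt\ge0$. On $[t_0,t_1]$ we have $\Delta(t)=(-1)^r\phi(t_1-t)/(LB)$, so that $\Delta^{(r)}\ge0$ and $\max_{j<r}|\Delta^{(j)}|\le2h_0\Delta^{(r)}$. By \eqref{eq:pert} and the choice of $h_0$, $\nu\ge0$ there too. Thus $\mu_0+\Delta\in\A$, and
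\[
|\Delta(t_0+h)|=\frac{\ell^{r+3}}{LB}=\frac{L^{-6r-16}}{Q[0,h]}.
\]
Finally, by \eqref{eq:Dsize}, \eqref{eq:sub} and \eqref{eq:Yhat},
\[
\|k*\Delta\|\le\frac C{LB}\int e^{-a\sqrt{|\omega|}}\bigl(|\widehat\chi|*|\widehat Y|\bigr)(\omega)\,d\omega
\le\frac C{LB}\int e^{-a\sqrt{|\xi|}}|\widehat Y(\xi)|\,d\xi\le\frac{C\eps}L.
\]
\bbox

\subsection{Stability while sipping}

Let $B_r$ be the $r^{th}$ Bernoulli polynomial, and let $b_r$ be the $1$-periodic function equal to $-B_r/r!$ on $[0,1)$. It has mean zero, and $b_r^{(r)}=\sum_{j\in\mathbb Z}\delta_j-1$. Put $\beta_r=\sup b_r-\inf b_r$, so that $\beta_1=1$ and $\beta_2=1/8$. The next lemma is a limiting case of H\"ormander's \citeyearpar{Hormander54} extension of Bohr's inequality. For $r=1$ it is dual to the Beurling--Selberg problem \citep[see][]{Vaaler85}. We include a short proof.

\begin{lemma}\label{lem:bohr}
Let $g$ be real, right continuous and $2\pi$-periodic, with $g^{(r)}\ge-1$ as a distribution. If $N\ge1$ and the Fourier coefficients of $g$ of index $|j|<N$ vanish, then
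\[
(2\pi/N)^r\inf b_r\le g\le(2\pi/N)^r\sup b_r.
\]
\end{lemma}

\pf By mollifying we may assume that $g$ is smooth. For $0<\rho<1$ let $f_\rho$ be the periodic function of mean zero with
\[
f_\rho^{(r)}(t)=\frac{1-\rho^2}{1-2\rho\cos Nt+\rho^2}-1.
\]
It is an Abel mean of $(2\pi/N)^rb_r(Nt/2\pi)$, and so obeys the stated bounds. If $g$ violates the upper bound, then $\lambda=\max f_\rho/\max g$ lies in $(0,\lambda_0]$ for some $\lambda_0<1$ independent of $\rho$. Translate $g$ so that the two maxima occur at the same point. Then $H=\lambda g-f_\rho$ has a double zero. Being orthogonal to the trigonometric polynomials of degree less than $N$, it has at least $2N$ distinct zeros per period. By Rolle's theorem $H'$, and hence $H^{(r)}$, has at least $2N+1$.

But the zeros of $H^{(r)}$ are those of
\[
1-2\rho\cos Nt+\rho^2-\frac{1-\rho^2}{1+\lambda g^{(r)}(t)},
\]
which tends in $C^2$ to $2-2\cos Nt$ as $\rho\to1$. For $\rho$ near $1$ this function is strictly convex near each of the $N$ zeros of the limit and positive elsewhere, so it has at most $2N$ zeros. This is a contradiction. The lower bound is proved in the same way, using minima. \bbox

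\begin{theorem}\label{thm:bulk}
Suppose that near $t_0\in(0,T)$ the intake $\nu_0$ has a density $v$ that is continuous and positive at $t_0$, and let $m_\eps=\kappa v(t_0)(2\pi/\Omega)^r$. As $\eps\to0$, uniformly over $\mu\in\N_\eps$,
\[
\inf b_r-o(1)\le\Delta(t_0)/m_\eps\le\sup b_r+o(1).
\]
Conversely, for all $z\in[0,1)$ and $\eta\in(0,1)$ there are admissible curves with $\|k*\Delta\|=o(\eps)$ and $\Delta(t_0)/m_\eps=(1-\eta)(1+\eta)^{-r}b_r(z)$.
\end{theorem}

\pf Fix $\eta\in(0,1)$. Take a cutoff $\chi$ with $\chi(t_0)=1$, supported in a compact interval $J\subset(0,T)$ of length less than $1$ near which $|v/v(t_0)-1|\le\eta/2$.

By Theorem \ref{thm:lip}(a), $\Delta_i\to0$ on $J$ for $i<r$, uniformly over $\N_\eps$. The same is true of $\Delta^{(j)}$ for $j<r$, because $\mu^{(j)}$ is a smooth function of $u_0,\ldots,u_j$. By \eqref{eq:pert}, Leibniz's rule and $\nu\ge0$,
\[
(\chi\Delta)^{(r)}\ge-(1+\eta/2)\kappa v(t_0)-o(1).
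\]
Extend $\chi\Delta$ with period $2\pi$, and let $N=\lfloor(1-\eta)\Omega\rfloor$. By Lemma \ref{lem:loc}, its Fourier coefficients of index $|j|<N$ are $O(L^3e^{-\eta L/2})$. Removing them changes the function and its $r^{th}$ derivative by $O(e^{-\eta L/4})=o(m_\eps)$. Lemma \ref{lem:bohr} applies to what remains, divided by $(1+\eta)\kappa v(t_0)$. As $\eta$ is arbitrary, the first claim follows.

For the converse let $w=2\pi/((1+\eta)\Omega)$ and
\[
\Delta(t)=(1-\eta)\kappa v(t_0)\,\chi(t)\,w^r\,b_r\bigl(z+(t-t_0)/w\bigr).
\]
This function vanishes off $J$. On $J$ it satisfies $\Delta^{(j)}=O(w)$ for $j<r$ and $\Delta^{(r)}\ge-(1-\eta)\kappa v(t_0)-Cw$. So $\mu_0+\Delta\in\A$ for small $\eps$, by \eqref{eq:pert}. Expanding $b_r$ in its Fourier series, which has no constant term, and using \eqref{eq:Dsize} and \eqref{eq:sub},
\[
\|k*\Delta\|\le C\sum_{j\ge1}e^{-L\sqrt{(1+\eta)j}}=o(\eps).
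\]
\bbox

\section{Inference on the BrAC curve}\label{sec:inf}

A sequence of intervals $I_n$ is {\em honest} at times $t_n$ if $P_\mu(\mu(t_n)\in I_n)\ge1-\alpha$ for all $\mu\in\A$ and all $n$. We say that $w_n$ is a {\em lower bound} at $t_n$ if every honest sequence satisfies
\[
\liminf_{n\to\infty}P_{\mu_0}(|I_n|\ge w_n)\ge1-2\alpha.
\]
The competing intervals need only cover at one time, and may be designed for the particular curve $\mu_0$. We now state our main results, in which $\mu_0\in\A$ is arbitrary.

\begin{theorem}\label{thm:main}
Let $t\in(0,S)$. There are honest intervals at $t$ whose length under $\mu_0$ is $O_p(n^{-1/2})$ if and only if $t$ is regular. More precisely:

(a) If $t$ is regular then $W_n(t)=O_p(n^{-1/2})$, and every sequence that is $o(n^{-1/2})$ is a lower bound at $t$. Moreover, $\sup_JW_n=O_p(n^{-1/2})$ for every compact $J\subset(0,S)\setminus\supp\nu_0$.

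(b) If $t$ is not regular, then $An^{-1/2}$ is a lower bound at $t$ for every $A>0$.
\end{theorem}

\begin{theorem}\label{thm:trans}
Let $t_0\in(0,S)$ be a last sip. Let $X_n$ be the sum of a Poisson number, with mean $\frac12\log n$, of independent variables with density \eqref{eq:p}, and put
\[
w_n(h)=\frac{n^{-1/2}}{P\bigl(X_n\le\frac12q_1h\log^2n\bigr)}.
\]
There is an $h_0>0$ such that
\[
\sup_{0\le h\le h_0}\frac{W_n(t_0+h)}{w_n(h)}=O_p(\log^6n),
\]
and such that $(\log n)^{-6r-16}w_n(h_n)$ is a lower bound at $t_0+h_n$ for every sequence $h_n\in[0,h_0]$. For each $x>0$, with $\gamma$ as in \eqref{eq:gamma},
\begin{equation}\label{eq:exp}
w_n\Bigl(\frac x{q_1\log n}\Bigr)=n^{-\gamma(x)/2+o(1)}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:sip}
Suppose that near $t\in(0,S)$ the intake $\nu_0$ has a density $v$ that is continuous and positive at $t$, and put
\[
w_n=\beta_r\,\kappa\,v(t)\Bigl(\frac{4\pi}{q_1\log^2n}\Bigr)^r.
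\]
Then $W_n(t)\le(1+o_p(1))w_n$, and $(1-\eta)w_n$ is a lower bound at $t$ for every $\eta>0$.
\end{theorem}

Note that $w_n(h)$ in Theorem \ref{thm:trans} involves no parameter but $q_1$. The exponent is the same for every elimination law, absorption chain and drinking rate. The curves behind Theorem \ref{thm:sip} have a simple meaning: the sensor cannot tell steady sipping from evenly spaced gulps less than $4\pi/(q_1\log^2n)$ apart, to first order.

Two lemmas connect these statements with Section \ref{sec:det}.

\begin{lemma}\label{lem:disc}
For each $T<S$ and $A>0$ there is an $M$ such that, for all large $n$ and all $\eps\in[1/n,1]$, every $\mu\in\A$ with
\begin{equation}\label{eq:disc}
\max_{j\le n}\Bigl|\frac1n\sum_{i\le j}(k*\Delta)(s_i)\Bigr|\le A\eps
\end{equation}
belongs to $\N_\eps$.
\end{lemma}

\pf Since $k$ and $k'$ are bounded, uniformly in $t,u\in[0,S]$,
\begin{equation}\label{eq:riem}
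\frac Sn\sum_{s_i\le t}k(s_i-u)=\int_0^tk(s-u)\,ds+O(1/n),
\end{equation}
and both the sum and the integral vanish for $u\ge t$. Let $T'=(T+S)/2$. For $t=S$ the sum is non-negative, and by Lemma \ref{lem:k} it is at least $c$ when $u\le T'$ and $n$ is large. So by \eqref{eq:mass} and \eqref{eq:disc},
\[
\nu[0,T]\le C\int_0^{T'}\mu\le\frac Cn\sum_{i\le n}(k*\mu)(s_i)\le C.
\]
Thus $\Delta$ is bounded on $[0,T]$. Integrating \eqref{eq:riem} against $\Delta(u)$ for $t\le T$ gives $|\int_0^tk*\Delta|\le SA\eps+C/n$. \bbox

\begin{lemma}\label{lem:two}
If $\mu^+,\mu^-\in\A$ satisfy $\|k*(\mu^\pm-\mu_0)\|\le\eta\sigma n^{-1/2}$, then every interval $I_n$ that is honest at $t$ satisfies
\[
P_{\mu_0}\bigl(|I_n|\ge|\mu^+(t)-\mu^-(t)|\bigr)\ge1-2\alpha-2\eta.
\]
\end{lemma}

\pf The mean vectors of the data under $\mu^\pm$ and $\mu_0$ are within Euclidean distance $\eta\sigma$, so the Gaussian laws are within $\eta$ in total variation. Under $\mu_0$, therefore, $I_n$ misses each of $\mu^\pm(t)$ with probability at most $\alpha+\eta$. \bbox

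\noindent{\em Proof of Theorems \ref{thm:main}--\ref{thm:sip}:} Take $\eps=n^{-1/2}$, so that $L=\frac12\log n$ and $\Omega=\frac12q_1\log^2n$, and take $T<S$ beyond the times in question. For $\mu\in\Cn$ the left side of \eqref{eq:disc} is at most $2Z_n(\mu_0)+\sigma/\sqrt{\alpha n}$, which is $O_p(\eps)$ by Kolmogorov's inequality. By Lemma \ref{lem:disc}, for large $M$ and $n$ we have $\Cn\subset\N_\eps$ with probability as close to one as we wish. The upper bounds now follow from Theorems \ref{thm:lip}, \ref{thm:edge}(a) and \ref{thm:bulk}.

The lower bounds follow from Lemma \ref{lem:two}. For Theorem \ref{thm:main}(a), let $\mu^-=\mu_0$ and let $\mu^+$ have intake $\nu_0+\theta_n\delta_0$ with $\theta_n=o(n^{-1/2})$. By \eqref{eq:var}, $\mu^+(s)-\mu_0(s)\asymp\theta_ns^{r-1}$, which gives the claim. For Theorem \ref{thm:main}(b), fix $\eta>0$ and use Theorem \ref{thm:nolip} to find $g$ with $\|k*g\|<\eta\sigma|g(t)|/(2A)$. Let $\mu^-=\mu_0$ and $\mu^+=\mu_\theta$ with $\theta=2An^{-1/2}/|g(t)|$. For large $n$ the hypothesis of Lemma \ref{lem:two} holds and $|\mu^+(t)-\mu_0(t)|\ge An^{-1/2}$. Now let $\eta\to0$. For Theorem \ref{thm:trans}, compare $\mu_0$ with the curve of Theorem \ref{thm:edge}(b). For Theorem \ref{thm:sip}, use two of the curves of Theorem \ref{thm:bulk}, with $b_r(z)$ close to $\sup b_r$ and to $\inf b_r$.

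It remains to identify $w_n(h)$ and prove \eqref{eq:exp}. Let $X(\cdot)$ be the compound Poisson process with unit rate and jump density $p$. Then $Q[0,h]=e^LP(X(L)\le\Omega h)=1/w_n(h)$, and $\Omega h=xL$ when $h=x/(q_1\log n)$. By \eqref{eq:p} and an integration by parts, for $z>0$,
\[
1+\log Ee^{-zX(1)}=\int_0^\infty e^{-zt}p(t)\,dt=\frac2\pi\int_0^1\frac{(1-\sqrt u)\,z}{z^2+u^2}\,du=\frac2\pi\int_0^1\arctan(y^2/z)\,dy.
\]
Cram\'er's theorem for half-lines, which needs no moment assumption \citep[Corollary 2.2.19]{Dembo98}, gives
\[
\frac1L\log P(X(L)\le xL)\to\inf_{z\ge0}\bigl\{xz+\log Ee^{-zX(1)}\bigr\}=\gamma(x)-1
\]
along integer $L$. The limit extends to real $L$ because $X(\cdot)$ is non-decreasing and $\gamma$ is continuous. This proves \eqref{eq:exp}. \bbox

The range of any functional over $\Cn$ is a confidence set for it. Two common summaries of a drinking episode can be covered in this way at the parametric rate, although both depend on the curve at times when the subject is drinking.

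\begin{corollary}\label{cor:peak}
Let $b\in\mathcal P=(0,S)\setminus\supp\nu_0$. The range of $\int_0^b\mu$ over $\Cn$ has diameter $O_p(n^{-1/2})$. If $r\ge2$ and every maximizer of $\mu_0$ on $[0,b]$ lies in $\mathcal P$, then so does the range of $\max_{[0,b]}\mu$.
\end{corollary}

\pf It suffices to prove bounds of order $\eps$ over $\N_\eps$, with $T>b$. Choose $[b,b+\delta]\subset\mathcal P\cap(0,T)$, and a cutoff $\chi$ equal to $1$ on $[0,b]$ and supported in $(-1,b+\delta)$. Then $\int_0^b\Delta=\int\chi\Delta-\int_b^{b+\delta}\chi\Delta=O(\eps)$ by Lemma \ref{lem:loc} and Theorem \ref{thm:lip}(a).

If $r\ge2$, then $\Delta_0$ and $\Delta_1$ are bounded on $[0,T]$ by \eqref{eq:var}, so the functions $\Delta$ are uniformly Lipschitz. Together with \eqref{eq:star} this shows that $\Delta\to0$ uniformly on $[0,b]$. So for small $\eps$ the maximizers of $\mu$ and $\mu_0$ lie in a fixed compact subset of $\mathcal P$, on which $|\Delta|\le C\eps$. \bbox

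\begin{example}
Suppose that $r\ge2$ and that the subject drinks at a constant positive rate on $[0,t_0]$ and then stops, as in the session analyzed by \citet{Allayioti20}. The absorption rate $u_1=\mu_0'+\Phi(\mu_0)$ has $u_1'>0$ on $(0,t_0)$. Since $\mu_0''+\Phi'(\mu_0)\mu_0'=u_1'$ and $\mu_0'(0)=0$, the continuous function $\mu_0'$ is positive on $(0,t_0]$. The peak thus comes strictly after the last sip, and both parts of Corollary \ref{cor:peak} apply for every $b\in(t_0,S)$.
\end{example}

\section{Least squares and calibration}\label{sec:ls}

Least squares over $\A$ needs neither a basis nor a penalty, only a bound on the total dose, and it loses at most a logarithm.

\begin{theorem}
Let $M_0\ge\nu_0[0,S]$. Let $\widehat\mu_n\in\A$ have total intake at most $M_0$ and a residual sum of squares no larger than that of $\mu_0$. Then $\widehat\mu_n(t)-\mu_0(t)=O_p(n^{-1/2}\log n)$ at every regular $t$, and uniformly on compact subsets of $(0,S)\setminus\supp\nu_0$.
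\end{theorem}

\pf Extend $\Delta=\widehat\mu_n-\mu_0$ by zero beyond $S$; it is bounded by \eqref{eq:mass}. If $\chi$ is a cutoff equal to $1$ on $[0,S]$, then by \eqref{eq:Dsize} and \eqref{eq:sub} the Fourier transform of $\chi\cdot(k*\Delta)$ is $O(e^{-a\sqrt{|\omega|}})$. Truncating its Fourier series on an interval containing $\supp\chi$, we see that on $[0,S]$ the function $k*\Delta$ is within $1/n$ of a non-random linear space of dimension $O(\log^2n)$.

Let $\|\cdot\|_n$ be the root mean square over the design points, let $\Pi$ be the corresponding projection on this space, and put $d=\|k*\Delta\|_n$. Comparing residual sums of squares, with $e$ the vector of errors,
\[
d^2\le2\langle e,k*\Delta\rangle_n\le2\|\Pi e\|_n(d+1/n)+2\|e\|_n/n.
\]
Since $E\|\Pi e\|_n^2=O(n^{-1}\log^2n)$, we get $d=O_p(n^{-1/2}\log n)$. The left side of \eqref{eq:disc} is at most $d$, so Lemma \ref{lem:disc} and Theorem \ref{thm:lip} apply with $\eps=n^{-1/2}\log n$. \bbox

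Lastly, let $\Phi$ be the Michaelis--Menten rate, and suppose that the vector of positive parameters $\bm\theta=(q_1,q_2,V,K,\kappa_1,\ldots,\kappa_{r-1})$ has an unknown value $\bm\theta_0$. We assume that a calibration experiment of size $m$ provides a set $\Theta_m$ with
\[
P(\bm\theta_0\in\Theta_m)\ge1-\alpha'\qmq{and}\sup_{\bm\theta\in\Theta_m}|\bm\theta-\bm\theta_0|=O_p(m^{-1/2}).
\]
For $(q_1,q_2)$ in the discretized model, asymptotic sets of this kind follow from Theorem 3.1 of \citet{Allayioti20}.

\begin{theorem}
Let $\mathcal C_{n,m}$ consist of the curves generated by some intake and some $\bm\theta\in\Theta_m$ for which $Z_n$, computed with that $\bm\theta$, is less than $\sigma/\sqrt{\alpha n}$. Then $P(\mu_0\in\mathcal C_{n,m})\ge1-\alpha-\alpha'$. The upper bounds of Theorems \ref{thm:main}--\ref{thm:sip} and Corollary \ref{cor:peak} hold for $\mathcal C_{n,m}$ with $n$ replaced by $\min(n,m)$, the empty set having width zero.
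\end{theorem}

\pf Coverage follows from Kolmogorov's inequality and a union bound. Let $\eps=\min(n,m)^{-1/2}$, and work on an event of high probability on which $Z_n(\mu_0)$, computed with $\bm\theta_0$, and $\sup_{\Theta_m}|\bm\theta-\bm\theta_0|$ are at most $C\eps$. By Fourier inversion of \eqref{eq:D}, $k$ and $k'$ are locally Lipschitz in $\bm\theta$, uniformly in time. The constants in \eqref{eq:mass} and \eqref{eq:riem} are therefore uniform near $\bm\theta_0$, and the proof of Lemma \ref{lem:disc} gives $\nu[0,T]\le C$ for each $\mu\in\mathcal C_{n,m}$.

Let $\widetilde\mu$ be the curve with the same intake as $\mu$ and parameter $\bm\theta_0$. By Gronwall's inequality, $\mu$ and $\widetilde\mu$ differ by $O(\eps)$ on $[0,T]$, and hence so do their TAC curves. By \eqref{eq:riem}, $\widetilde\mu\in\N_\eps$ for large $M$. The bounds of Section \ref{sec:det} apply to $\widetilde\mu$, and each of them absorbs an additional $O(\eps)$. \bbox

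\begin{remark}
It is the sign of the intake that matters, and not that of the curve. If only $\mu\ge0$ is imposed, a tall narrow spike can be added at any time with arbitrarily small effect on TAC. Our results thus rely on the form of the kinetic equation \eqref{eq:pk}. The bounds on width are asymptotic, and we have not studied their constants at the noise levels of present sensors. For linear $\Phi$ the band is given by linear programs in $\nu$. For Michaelis--Menten elimination the programs are nonlinear, and we have not considered their computation.
\end{remark}

\end{document}
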